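\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{A.\!\!}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\cA{\mathcal{A}} \def\cC{\mathcal{C}} \def\cD{\mathcal{D}}
\def\cG{\mathcal{G}} \def\cI{\mathcal{I}} \def\cW{\mathcal{W}}
\def\cX{\mathcal{X}} \def\cY{\mathcal{Y}} \def\cZ{\mathcal{Z}}
\def\sE{\mathbb{E}} \def\sP{\mathbb{P}} \def\sR{\mathbb{R}}
\def\d{\mathrm{d}} \def\bz{\mathbf{z}} \def\by{\mathbf{y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Compatible Losses for Online Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

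\begin{document}

\begin{abstract}
The analysis of the $\epsilon$-policy gradient algorithm by Szpruch,
Treetanthiploet and Zhang assumes a compatible loss: a single information
matrix $H$ controls both the curvature of the loss and the tails of its
gradient. We determine which smooth response models have such a loss, and
how large $H$ can be. For one accept/reject response, only single-index
models qualify, and we give a formula for the best $H$. For losses that take
$n$ responses at a time, every identifiable model with nonsingular Fisher
information qualifies once $n$ is large. The attainable information per
response converges to the set of $H$ for which the Hellinger transform of
the model lies below that of the Gaussian family $N(\theta,2H^{-1})$. No
estimator has Gaussian tails with a positive definite matrix outside this
set. The losses are built from a convexified likelihood, and they give
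$\epsilon$-policy gradient a regret of order $\sqrt T$ for general nonlinear
models.
\end{abstract}

\maketitle

\section{Problem formulation}\label{sec:intro}

A seller who prices with a fitted model needs error bounds that hold after
finitely many trials. Such bounds follow when the loss used for fitting is
strongly convex and has a light-tailed gradient at the true parameter. The
two requirements compete, since scaling up the loss helps the first and
hurts the second. Szpruch, Treetanthiploet and Zhang \cite{STZ} call a loss
\emph{compatible} when one matrix $H$ governs both. Their estimation and
regret bounds for the $\epsilon$-policy gradient ($\epsilon$-PG) algorithm
are expressed through $H$. They verify their hypotheses for generalized
linear models and close relatives, and leave exploration in general
nonlinear models open. This raises the following question.

\medskip
\emph{Which response models admit a compatible loss, and what is the best
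information matrix that such a loss can have?}
\medskip

We answer it exactly for a single accept/reject response, and for general
responses in the limit of large batches.

\subsection*{Motivating example}

Let $S(s)=1/(1+e^{-s})$. Suppose that each customer has one of two hidden
types, so that the price $a$ is accepted with probability
\begin{equation}\label{eq:mixture}
 \tfrac12 S(\theta_1-a)+\tfrac12 S(\theta_2-a),\qquad \theta_1<\theta_2 .
\end{equation}
Any three prices identify $\theta$, with nonsingular Fisher information.
Nevertheless, we will see that every compatible loss for one customer has
$H=0$, at every price. In contrast, a loss that takes a fixed, large enough
number of customers at a time can have a positive definite $H$.

\subsection*{Problem formulation}

Let $\cX$, $\cA$ and $\cY$ be measurable spaces of features, actions and
responses, and write $z=(x,a)\in\cZ\coloneqq\cX\times\cA$. The response to
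$z$ has law $\pi_{\theta^\star}(\d y|z)$. The unknown $\theta^\star$ lies in
a known compact convex set $\Theta\subset\sR^d$ with nonempty interior. Given
a \emph{design} $\bz=(z_1,\dots,z_n)$, we write $\sP_\theta$ and
$\sE_\theta$ when the responses $\by=(y_1,\dots,y_n)$ are independent with
$y_i\sim\pi_\theta(\cdot|z_i)$.

Let $\ell:\sR^d\times\cZ^n\times\cY^n\to\sR$ be measurable and twice
differentiable in $\theta$, and let $H(\bz)\succeq0$ be measurable in $\bz$.
We say that $\ell$ is \emph{compatible}, with \emph{information matrix} $H$,
if for all $\bz$,
\begin{align}
 \nabla_\theta^2\ell(\theta,\bz,\by)&\succeq H(\bz)
 &&\text{for all }\theta\in\sR^d,\ \by\in\cY^n,\label{eq:curv}\\
 \sE_\theta\exp\big(\lambda^\top\nabla_\theta\ell(\theta,\bz,\by)\big)
 &\le\exp\big(\lambda^\top H(\bz)\lambda\big)
 &&\text{for all }\theta\in\Theta,\ \lambda\in\sR^d.\label{eq:tail}
\end{align}
For $n=1$ this is Assumption (H.2) of \cite{STZ}, required for every value
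that $\theta^\star$ may take. The loss has to be chosen without knowing
$\theta^\star$; otherwise
$\frac12(\theta-\theta^\star)^\top H(\theta-\theta^\star)$ would qualify for
every $H$.

A feature distribution $\mu$ and an exploration policy $\pi_{\mathsf{Exp}}$
generate the law $q=\pi_{\mathsf{Exp}}(\d a|x)\mu(\d x)$ on $\cZ$. Our object
of study is the attainable information per response,
\[
 \cC_n(q)\coloneqq\Big\{\frac1n\int H\,\d q^{\otimes n}\ :\
 H\text{ is the information matrix of a compatible loss}\Big\}.
\]
Assumptions (H.2) and (H.3) of \cite{STZ} ask for a positive definite element
of $\cC_1(q)$.

\subsection*{Our work}

Let $p_\theta(y|z)$ be the density of $\pi_\theta$ with respect to a measure
$\bar\nu$. For a finitely supported probability measure
$w=\sum_jw_j\delta_{\theta_j}$ with mean $\bar\theta$, put
\[
 \Psi_z(w)\coloneqq-\ln\int\prod_jp_{\theta_j}(y|z)^{w_j}\,\bar\nu(\d y),
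 \qquad
 \Var_H(w)\coloneqq\sum_jw_j(\theta_j-\bar\theta)^\top H(\theta_j-\bar\theta).
\]
The function $e^{-\Psi_z}$ is the Hellinger transform of the model
\cite{LeCam}. For a finite measure $q$ on $\cZ$, let
$\Psi_q=\int\Psi_z\,q(\d z)$ and
\begin{equation}\label{eq:D}
 \cD(q)\coloneqq\big\{H\succeq0:\ \Psi_q(w)\ge\tfrac14\Var_H(w)
 \text{ for all finitely supported $w$ on }\Theta\big\}.
\end{equation}
The family $N(\theta,2H^{-1})$ has $\Psi=\frac14\Var_H$, so \eqref{eq:D}
compares the model with a Gaussian one.

Our main result, Theorem \ref{thm:main}, states that
\[
 \cC_n(q)\subset\cD(q)\ \text{ for all }n,
 \qquad\text{and}\qquad
 \cC_n(q)\to\cD(q)\ \text{ as }n\to\infty .
\]
The convergence holds for smooth identifiable models with nonsingular Fisher
information. The limit is determined by $(d+1)$-tuples of parameters, and in
general not by smaller tuples or by the Fisher information. Theorem
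\ref{thm:binary} solves the case of one binary response. Theorem
\ref{thm:adaptive} gives a confidence bound for adaptively collected data in
terms of $\cD$, and Theorem \ref{thm:optimal} shows that no estimator can
improve on $\cD$. Thus, after batching, the compatibility assumption excludes
no model and no constant for which Gaussian confidence bounds are possible.
Theorem \ref{thm:regret} applies this to $\epsilon$-PG.

Our construction solves one global optimization problem per batch. We make no
claim of computational efficiency and give no explicit batch size.

\subsection*{Our approaches and most related works}

We know of no earlier characterization of compatible losses. Three lines of
work are close.

\subsubsection*{Convex losses}
Reid and Williamson \cite{RW} characterize convex proper composite losses for
binary outcomes by two differential inequalities. The inequalities
\eqref{eq:ode} below are their strongly convex version; we find the smallest
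solution, which yields the best $H$. Finocchiaro and Frongillo \cite{FF}
construct convex losses for scalar properties on finite outcome spaces.
Losses of several observations were studied in \cite{CFMW}. For linear
regression, Feng, Kao, Xu and Samworth \cite{FKXS} find the convex loss with
the least asymptotic variance. Our problem has a vector parameter in a general
model, and it constrains the whole moment generating function of the gradient.

\subsubsection*{Large deviations and comparison of experiments}
Maximum likelihood can be inefficient for large deviations in curved models
\cite{KK}. Optimal exponents are characterized by Tuncel \cite{Tuncel} for
finitely many hypotheses and by Puhalskii and Spokoiny \cite{PS} for general
minimax problems. Our estimator has the min--max form of \cite{PS}, and
Theorem \ref{thm:optimal} is in the spirit of both papers. R\'enyi divergences
and their multivariate versions also govern the large-sample comparison of
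experiments with finitely many parameter values \cite{MPST,FFHT}. These
results do not produce a compatible loss, which requires exact centering at a
continuum of parameters, no prefactor in \eqref{eq:tail}, and convexity for
every sample. Theorem \ref{thm:adaptive} combines the usual likelihood-ratio
argument for Hellinger bounds (see, e.g., \cite{Zhang}) with Maurey's sampling
argument \cite{Pisier}.

\subsubsection*{Online pricing}
Regret of order $\sqrt T$ is attained, and shown to be optimal, in \cite{BR}
for parametric demand without features. For generalized linear demand with
features, \cite{ZJY} obtains $\sqrt{dT\ln T}$, which is optimal up to the
logarithm. The bound in \cite{STZ} is $d\sqrt T\ln(dT)$, given a compatible
loss. Theorem \ref{thm:regret} does not assume such a loss and has no
logarithmic factor.

\subsection*{Notation}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for norms of matrices and
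multilinear forms, and $\|v\|_H^2=v^\top Hv$. The identity matrix is $I_d$,
and $\Var=\Var_{I_d}$. The letter $w$ always denotes a finitely supported
probability measure. A design $\bz$ is identified with $\sum_i\delta_{z_i}$,
which defines $\Psi_\bz$ and $\cD(\bz)$. We write $\cD_{\Theta'}$ when
$\Theta'$ replaces $\Theta$ in \eqref{eq:D}.

\section{Main results}\label{sec:main}

We work with the following class of models.

\begin{Assumption}\label{a:model}
There are an open convex set $U\supset\Theta$, a $\sigma$-finite measure
$\bar\nu$ and a measurable function $g:U\times\cZ\times\cY\to\sR$ such that
$\pi_\theta(\d y|z)=e^{-g(\theta,z,y)}\bar\nu(\d y)$ for $\theta\in U$. The
function $g$ is $C^4$ in $\theta$, and $\|D_\theta^jg\|\le B$ for
$1\le j\le4$ and some $B>0$.
\end{Assumption}

This covers logit, probit and finite mixtures of them, with bounded prices and
features. It excludes responses with an unbounded score, such as Gaussian
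ones. We denote the Fisher information by
\[
 J_q(\theta)\coloneqq\iint\nabla_\theta g\,\nabla_\theta g^\top\,
 \pi_\theta(\d y|z)\,q(\d z).
\]

\subsection{Compatible losses for one response}

We begin with an obstruction that applies to every batch size. Its proof uses
no regularity of the densities.

\begin{Theorem}\label{thm:necessary}
The information matrix of every compatible loss satisfies
$H(\bz)\in\cD(\bz)$ for all $\bz$.
\end{Theorem}

For one binary response there is a stronger restriction, which can be computed
exactly. Let $\cI$ be a compact interval and let $F:\cI\to(0,1)$ be $C^1$ with
$F'>0$. For $s,t\in\cI$, define
\[
 W_t(s)\coloneqq
 \begin{cases}
  \dfrac{F(t)/F'(t)+s-t}{F(s)},& s\ge t,\\[3mm]
  \dfrac{(1-F(t))/F'(t)+t-s}{1-F(s)},& s\le t,
 \end{cases}
 \qquad W(s)\coloneqq\max_{t\in\cI}W_t(s).
\]
Let $\sigma^2(p)=\frac{1-2p}{2\ln((1-p)/p)}$, with $\sigma^2(1/2)=1/4$.

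\begin{Theorem}\label{thm:binary}
Assume (A.\ref{a:model}), $\cY=\{0,1\}$ and $n=1$. Fix $z$ and suppose that
$p(\theta)\coloneqq\pi_\theta(\{1\}|z)\in(0,1)$. A compatible loss with
$H(z)\ne0$ exists if and only if $p(\theta)=F(v^\top\theta)$ on $\Theta$, for
a unit vector $v$ and a function $F$ with $F'>0$ on $\cI=v^\top\Theta$. In that
case every information matrix has the form $H(z)=hvv^\top$, and the supremum
of the attainable $h$ is
\begin{equation}\label{eq:hstar}
 h^\star=\min_{s\in\cI}\frac{2}{\sigma^2(F(s))\,W(s)^2}.
\end{equation}
\end{Theorem}

Sections \ref{sec:pf_necessary} and \ref{sec:pf_binary} prove these two
theorems. The gradient of \eqref{eq:mixture} does not have a constant
direction on any open set, so that model has $H=0$.

\begin{Example}\label{ex:logit}
For the logistic link $F=S$ on $\cI=[-b,b]$ with $b\ge1$, the value $h^\star$
is of order $be^{-2b}$. The loss of \cite[Example 2.1]{STZ} gives order
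$e^{-2b}$. The least Fisher information on $\cI$ is of order $e^{-b}$, so every
loss of one response falls short of it by an exponential factor.
\end{Example}

\subsection{Compatible losses for batches}

Let $q$ be a probability measure on $\cZ$. The relevant condition on
exploration is the following.

\begin{Assumption}\label{a:explore}
For all $\theta\in\Theta$, $J_q(\theta)$ is nonsingular. For all
$\theta\ne\theta'$ in $\Theta$, the laws $\pi_\theta(\cdot|z)$ and
$\pi_{\theta'}(\cdot|z)$ differ for a set of $z$ of positive $q$-measure.
\end{Assumption}

\begin{Theorem}\label{thm:main}
Assume (A.\ref{a:model}). Then $\cC_n(q)\subset\cD(q)$ for all $n$.
\begin{enumerate}[(1)]
\item If (A.\ref{a:explore}) fails, no $\cC_n(q)$ contains a positive definite
matrix.
\item If (A.\ref{a:explore}) holds, $\cD(q)$ contains a positive definite
matrix, and $\cC_n(q)$ converges to $\cD(q)$ in the Hausdorff distance. More
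precisely, let $H\in\cD(q)$ be positive definite and let $\alpha\in(0,1)$. For
all large $n$ there is a compatible loss with information matrix
$\alpha nH\,1_{E_n}(\bz)$, where $q^{\otimes n}(E_n)\to1$.
\end{enumerate}
\end{Theorem}

The proof is in Section \ref{sec:pf_main}. The next proposition, proved in
Section \ref{sec:pf_D}, helps to compute the limit.

\begin{Proposition}\label{prop:D}
Assume (A.\ref{a:model}).
\begin{enumerate}[(1)]
\item In \eqref{eq:D} it suffices to consider $w$ with at most $d+1$ atoms.
\item If $H\succeq0$ satisfies the inequality in \eqref{eq:D} for all
$w=\frac12(\delta_\theta+\delta_{\theta'})$, then $H/2\in\cD(q)$.
\item Every $H\in\cD(q)$ satisfies $H\preceq2J_q(\theta)$ for all
$\theta\in\Theta$. The set $\cD(q)$ is compact and convex. It contains a
positive definite matrix if and only if (A.\ref{a:explore}) holds.
\item If each $\pi_\theta(\cdot|z)$ is an exponential family whose natural
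parameter is linear in $\theta$, then
$\cD(q)=\{H\succeq0:H\preceq2J_q(\theta)\text{ for all }\theta\in\Theta\}$.
\end{enumerate}
\end{Proposition}

By part (4), batching removes the exponential gap in Example \ref{ex:logit}.
Beyond generalized linear models, the Fisher information can be far from the
answer.

\begin{Example}\label{ex:blank}
Let $\Theta$ be a regular simplex with unit edges. With probability $1/2$ the
response is blank. Otherwise it consists of $N$ independent
Bernoulli$(S(\theta_i))$ variables for each coordinate $i\le d$. For
$2\le j\le d+1$, let $h_j$ be the largest $h$ such that $hI_d$ satisfies the
inequality in \eqref{eq:D} for all $w$ with at most $j$ atoms. Then
\[
 \lim_{N\to\infty}h_j=\frac{j}{j-1}\,8\ln2 ,
\]
while the Fisher information is of order $N$. Hence $d+1$ atoms are needed in
Proposition \ref{prop:D}(1), and $2$ is the best dimension-free factor in
Proposition \ref{prop:D}(2).
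\end{Example}

The batch size must depend on the model.

\begin{Example}\label{ex:batchsize}
For every $n$ there is a model with $d=1$, two prices and binary responses
that satisfies (A.\ref{a:model}) and (A.\ref{a:explore}) and has
$\cC_n(q)=\{0\}$.
\end{Example}

All examples are verified in Section \ref{sec:pf_examples}.

\subsection{Estimation by a convexified likelihood}

The losses of Theorem \ref{thm:main} are built from an estimator that also
works without batches. Given observations $(z_t,y_t)_{t\le T}$, let
$L_T(\theta)=\sum_{t\le T}g(\theta,z_t,y_t)$. For $V\succeq0$, an integer
$k\ge2$ and $\kappa=1-1/k$, choose
\begin{equation}\label{eq:estimator}
 \hat\theta\in\argmin_{u\in\Theta}\ \max_{\theta\in\Theta}
 \Big\{\frac\kappa4\|\theta-u\|_V^2-L_T(\theta)\Big\}.
\end{equation}
Thus $\hat\theta$ is the center of the highest paraboloid with Hessian
$\kappa V/2$ that lies below the negative log-likelihood. If $V$ is positive
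definite, $\hat\theta$ is unique and depends continuously on $L_T$ in the
uniform norm.

\begin{Theorem}\label{thm:adaptive}
Assume (A.\ref{a:model}). Let each $z_t$ be chosen using the past and
independent randomness, and let $y_t$ have conditional law
$\pi_{\theta^\star}(\cdot|z_t)$. Fix $T$, $k\ge2$ and $\delta\in(0,1)$, and put
\[
 A_T\coloneqq1+kd\ln\big(1+4BT\operatorname{diam}\Theta\big).
\]
With probability at least $1-\delta$, for all $V\in\cD(z_1,\dots,z_T)$ the
estimator \eqref{eq:estimator} satisfies
\[
 \|\hat\theta-\theta^\star\|_V^2\le\frac{4k}{k-1}\Big(\ln\frac1\delta+A_T\Big).
\]
\end{Theorem}

If single responses have a compatible loss, Theorem \ref{thm:necessary} allows
$V=\sum_tH(z_t)$. Theorem \ref{thm:adaptive} also covers models such as
\eqref{eq:mixture}, for which this sum is zero. The coefficient of
$\ln(1/\delta)$ is $16$ in \cite[Theorem 2.1]{STZ}, and also in the usual
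Hellinger bound for maximum likelihood. Here it tends to $4$ as $k$ grows. The
next theorem shows that this is optimal.

\begin{Theorem}\label{thm:optimal}
Assume (A.\ref{a:model}), and let $z_1,z_2,\dots$ be independent with law $q$.
A positive definite matrix $H$ belongs to $\cD(q)$ if and only if, for almost
every sequence $(z_i)$, there are $\Theta$-valued estimators
$\hat\theta_n(y_1,\dots,y_n)$ with
\begin{equation}\label{eq:ld}
 \limsup_{n\to\infty}\frac1n\ln\sP_\theta\big(\|\hat\theta_n-\theta\|_H>u\big)
 \le-\frac{u^2}4\qquad\text{for all }\theta\in\Theta,\ u>0 .
\end{equation}
\end{Theorem}

Sections \ref{sec:pf_adaptive} and \ref{sec:pf_optimal} prove these two
theorems.

\begin{Remark}
Maximum likelihood can lose the full factor $4$. In Example \ref{ex:blank},
take $\Theta=[0,1]$ and change the probability of a blank to
$\frac12-\tau\theta$ with $\tau>0$ small. By the arithmetic--geometric mean
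inequality $\Psi$ does not decrease, so $H=16\ln2-o(1)$ remains attainable as
$N\to\infty$. When all responses are blank, the maximum likelihood estimate is
$0$. Taking $\theta=1$, this estimator satisfies \eqref{eq:ld} only if
$H\le-4\ln(\frac12-\tau)$.
\end{Remark}

\subsection{$\epsilon$-policy gradient algorithm and its regret}

Let the features $x_t$ be independent with law $\mu$, and let
$q=\pi_{\mathsf{Exp}}(\d a|x)\mu(\d x)$. For a known reward $r$, put
$\bar r_\theta(x,a)=\int r(x,a,y)\,\pi_\theta(\d y|x,a)$ and
\[
 \Delta(x,a)\coloneqq\sup_{a'\in\cA}\bar r_{\theta^\star}(x,a')
 -\bar r_{\theta^\star}(x,a),\qquad
 \operatorname{Reg}(T)\coloneqq\sum_{t=1}^T\Delta(x_t,a_t).
\]

\begin{Assumption}\label{a:reward}
$\cA$ is a closed convex subset of a separable Hilbert space, with norm
$|\cdot|$. Each $\bar r_\theta$ is differentiable in $a$. There are positive
constants $C_r,L_a,L_\theta,\gamma_a$ such that
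$|\bar r_{\theta^\star}|\le C_r$, the gradient $\nabla_a\bar r_{\theta^\star}$
is $L_a$-Lipschitz in $a$,
$|\nabla_a\bar r_\theta-\nabla_a\bar r_{\theta^\star}|\le
L_\theta|\theta-\theta^\star|$ for $\theta\in\Theta$, and for all $(x,a)$,
\begin{equation}\label{eq:pl}
 \Delta(x,a)\le\frac{L_a}{\gamma_a}\sup_{a'\in\cA}
 \Big\{\langle\nabla_a\bar r_{\theta^\star}(x,a),a'-a\rangle
 -\frac{L_a}2|a'-a|^2\Big\}.
\end{equation}
\end{Assumption}

Condition \eqref{eq:pl} is the proximal Polyak--\L ojasiewicz inequality of
\cite{KNS}. When $\cA$ is the whole space, its right side equals
$|\nabla_a\bar r_{\theta^\star}|^2/(2\gamma_a)$, as in (H.4) of \cite{STZ}. We
allow constraints because that case is degenerate for bounded rewards.
Ekeland's principle \cite{Ekeland} gives a minimizing sequence of
$\bar r_{\theta^\star}(x,\cdot)$ along which the gradient tends to zero, and
then \eqref{eq:pl} forces $\Delta\equiv0$.

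Assume (A.\ref{a:explore}) and take $\rho>0$ with $\rho I_d\in\cD(q)$. By
Theorem \ref{thm:main}, we can fix $n$ and a compatible loss $\ell$ with
information matrix $hI_d\,1_E(\bz)$, where $h\,q^{\otimes n}(E)\ge n\rho/2$.
Starting from a policy $\phi_0:\cX\to\cA$, round $t$ of the \emph{batched
$\epsilon$-PG algorithm} runs as follows.
\begin{enumerate}[1.]
\item With probability $\epsilon_t$, draw $a_t$ from
$\pi_{\mathsf{Exp}}(\cdot|x_t)$. Otherwise play $a_t=\phi_{t-1}(x_t)$.
\item Group the exploration rounds so far into consecutive batches of size
$n$. Let $\theta_t$ minimize over $\Theta$ the sum of $\ell$ over the complete
batches with design in $E$. If there are none, use a fixed point of $\Theta$.
\item Set $\phi_t(x)=\Pi_\cA\big(\phi_{t-1}(x)+\eta\nabla_a\bar
r_{\theta_t}(x,\phi_{t-1}(x))\big)$, where $\Pi_\cA$ is the projection onto
$\cA$.
\end{enumerate}

\begin{Theorem}\label{thm:regret}
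Assume (A.\ref{a:model})--(A.\ref{a:reward}). Let $0<\eta\le1/(2L_a)$ and
$\epsilon_t=\min(1,c/\sqrt t)$ with any $c>0$. Then
\[
 \limsup_{T\to\infty}\frac{\sE[\operatorname{Reg}(T)]}{\sqrt T}
 \le4C_rc+\frac{12dL_\theta^2}{\gamma_a\rho c}.
\]
For the best $c$, the right side is at most
$14L_\theta\sqrt{C_rd/(\gamma_a\rho)}$.
\end{Theorem}

The proof is in Section \ref{sec:pf_regret}.

\section{Proofs of main results}

Under (A.\ref{a:model}), likelihood ratios are bounded on compact parameter
sets. This justifies all differentiations under the integral sign below.

\subsection{Proof of Theorem \ref{thm:necessary}}\label{sec:pf_necessary}

Fix $\bz$ and $w=\sum_jw_j\delta_{\theta_j}$ on $\Theta$. Write $H=H(\bz)$ and
$\lambda_j=(\theta_j-\bar\theta)/2$. By \eqref{eq:curv}, for every $\by$,
\[
 \lambda_j^\top\big(\nabla\ell(\theta_j)-\nabla\ell(\bar\theta)\big)
 \ge\tfrac12\|\theta_j-\bar\theta\|_H^2 .
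\]
Since $\sum_jw_j\lambda_j=0$, it follows that
$\sum_jw_j\lambda_j^\top\nabla\ell(\theta_j)\ge\frac12\Var_H(w)$. Let $p_j$ be
the density of $\by$ under $\theta_j$. H\"older's inequality and
\eqref{eq:tail} give
\[
 e^{\frac12\Var_H(w)-\Psi_\bz(w)}
 \le\int\prod_j\big(p_je^{\lambda_j^\top\nabla\ell(\theta_j)}\big)^{w_j}
 \d\bar\nu^{\otimes n}
 \le\prod_je^{w_j\lambda_j^\top H\lambda_j}=e^{\frac14\Var_H(w)} .
\]
Hence $\Psi_\bz(w)\ge\frac14\Var_H(w)$. \qed

\subsection{Proof of Theorem \ref{thm:binary}}\label{sec:pf_binary}

We use the Kearns--Saul inequality \cite{KS,BK}: if $y$ is Bernoulli$(p)$,
then $\sE e^{\lambda(y-p)}\le e^{\sigma^2(p)\lambda^2/2}$ for all
$\lambda\in\sR$. Its constant is optimal. Indeed, equality holds at
$\lambda=2\ln\frac{1-p}p$, and $\sigma^2(1/2)$ is the variance.

\emph{Step 1: the form of the model.} Suppose $H=H(z)\ne0$. Theorem
\ref{thm:necessary} and Proposition \ref{prop:D}(3), with $q=\delta_z$, give
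\[
 H\preceq\frac{2\nabla p\nabla p^\top}{p(1-p)}\qquad\text{on }\Theta .
\]
So $H=hvv^\top$ for a unit vector $v$, and $\nabla p$ is everywhere a nonzero
multiple of $v$. Choose the sign of $v$ so that the multiple is positive.
Since $\Theta$ is convex, $p(\theta)=F(v^\top\theta)$. Let $\theta(s)$,
$s\in\cI$, be a segment in $\Theta$ with $v^\top\theta(s)=s$. Its direction
$e=\theta'(s)$ satisfies $v^\top e=1$. Then $F(s)=p(\theta(s))$ is $C^4$ with
$F'>0$.

\emph{Step 2: $h\le h^\star$.} Put
$\psi_y(s)=e^\top\nabla\ell(\theta(s),z,y)$. By \eqref{eq:tail}, $\psi_y(s)$
has mean zero under $\theta(s)$. Hence $\psi_y=\omega\,(F-y)$ with
$\omega=\psi_0-\psi_1$. Conditions \eqref{eq:curv} and \eqref{eq:tail} now give
\begin{equation}\label{eq:ode}
 (\omega F)'\ge h,\qquad-\big(\omega(1-F)\big)'\ge h,
\end{equation}
and
\begin{equation}\label{eq:size}
 \omega^2\sigma^2(F)\le2h .
\end{equation}
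Adding the inequalities \eqref{eq:ode} with weights $1-F$ and $F$ yields
$\omega F'\ge h$. For $t\le s$, the first inequality in \eqref{eq:ode}
therefore gives
\[
 \omega(s)F(s)\ge\omega(t)F(t)+h(s-t)\ge h\big(F(t)/F'(t)+s-t\big),
\]
that is, $\omega(s)\ge hW_t(s)$. The second inequality gives the same for
$t\ge s$. Thus $\omega\ge hW$, and \eqref{eq:size} implies $h\le h^\star$.

\emph{Step 3: every $h\in(0,h^\star)$ is attained.} Suppose that
$p(\theta)=F(v^\top\theta)$ with $F'>0$. We have $W_t(t)=1/F'(t)$ and
\[
 W_t'=\frac{1-W_tF'}{F}\ \text{ for }s\ge t,\qquad
 W_t'=\frac{W_tF'-1}{1-F}\ \text{ for }s\le t .
\]
Both expressions vanish at $s=t$. So the functions $W_t$ are $C^1$ and
uniformly Lipschitz, and $W$ is Lipschitz. Also $WF'\ge1$, because
$W(s)\ge W_s(s)$.

At an interior point where $W$ is differentiable, $W'=W_t'$ for a maximizing
$t$. Hence $W'$ is an endpoint of the nonempty interval
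$\big[\frac{1-WF'}F,\frac{WF'-1}{1-F}\big]$. Membership in this interval is
exactly \eqref{eq:ode} with $\omega=W$ and $h=1$.

Since $h<h^\star$, there is $c>h$ with $c^2\max_\cI\sigma^2(F)W^2<2h$. Write
$\cI=[s_0,s_1]$. For small $\tau>0$, let $\omega(s)$ be the average of $cW$
over the interval of length $\tau(s_1-s_0)$ that starts at
$s_0+(1-\tau)(s-s_0)$. This interval contains $s$ and lies in $\cI$. The
function $\omega$ is $C^1$, and $\omega'$ is $1-\tau$ times the average of
$cW'$. As $W'$ is bounded and $F,F'$ are continuous, $\omega$ satisfies
\eqref{eq:ode} and \eqref{eq:size} for small $\tau$.

Extend $\psi_y=\omega(F-y)$ to $\sR$ by its tangent lines at $s_0$ and $s_1$.
Then $\ell(\theta,z,y)=\int_0^{v^\top\theta}\psi_y(s)\,\d s$ satisfies
\eqref{eq:curv} and \eqref{eq:tail} with $H(z)=hvv^\top$. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{sec:pf_adaptive}

Let $\cW_k$ be the set of measures $\frac1k\sum_{j\le k}\delta_{\theta_j}$
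with $\theta_j\in\Theta$, and put
\[
 M(w)\coloneqq\sum_{t=1}^T\Big(g(\theta^\star,z_t,y_t)
 -\int g(\theta,z_t,y_t)\,w(\d\theta)+\Psi_{z_t}(w)\Big).
\]
By the definition of $\Psi$, the exponential of each summand has conditional
mean one. So $\sE e^{M(w)}=1$ for each fixed $w$.

The set $\Theta$ has a $1/(2BT)$-net with at most
$(1+4BT\operatorname{diam}\Theta)^d$ points. Moving the atoms of $w$ to the
net changes each of $\int g\,\d w$ and $\Psi_{z_t}(w)$ by at most $1/(2T)$,
and so changes $M(w)$ by at most $1$. By Markov's inequality and a union
bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:supM}
 \sup_{w\in\cW_k}M(w)\le\ln(1/\delta)+A_T .
\end{equation}

The expression $\int\{\frac\kappa4\|\theta-u\|_V^2-L_T(\theta)\}\,w(\d\theta)$
is affine in $w$, and convex and continuous in $u$ on the compact convex set
$\Theta$. It is minimized in $u$ at the mean of $w$. By the minimax theorem,
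\begin{align*}
 \frac\kappa4\|\theta^\star-\hat\theta\|_V^2-L_T(\theta^\star)
 &\le\min_{u\in\Theta}\max_{\theta\in\Theta}
   \Big\{\frac\kappa4\|\theta-u\|_V^2-L_T(\theta)\Big\}\\
 &=\sup_w\Big\{\frac\kappa4\Var_V(w)-\int L_T\,\d w\Big\}\\
 &\le\sup_{w\in\cW_k}\Big\{\frac14\Var_V(w)-\int L_T\,\d w\Big\}.
\end{align*}
For the last step, let $w'$ be the empirical measure of $k$ independent draws
from $w$. The mean of $\Var_V(w')$ is $\kappa\Var_V(w)$, and the mean of
$\int L_T\,\d w'$ is $\int L_T\,\d w$.

If $V\in\cD(z_1,\dots,z_T)$, the last supremum is at most
$\sup_{\cW_k}M-L_T(\theta^\star)$. The theorem follows from \eqref{eq:supM}.
\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_main}

Two lemmas are needed. The first passes from $q$ to a random design and
slightly enlarges $\Theta$. It is proved in Section \ref{sec:pf_design}.

\begin{Lemma}\label{lem:design}
Assume (A.\ref{a:model}). Let $H\in\cD(q)$ be positive definite and let
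$\alpha\in(0,1)$. There are a compact convex set $\Theta'\subset U$ with
$\Theta\subset\operatorname{int}\Theta'$ and constants $C,c>0$ such that, for
all $n$,
\[
 q^{\otimes n}\big\{\bz:\alpha nH\notin\cD_{\Theta'}(\bz)\big\}\le Ce^{-cn}.
\]
\end{Lemma}

The second shows that the estimator \eqref{eq:estimator} is sub-Gaussian about
its mean, with no prefactor and a nearly optimal constant. It also shows that
the mean is $C^2$-close to the identity. It is proved in Section
\ref{sec:pf_statistic}.

\begin{Lemma}\label{lem:statistic}
Assume (A.\ref{a:model}). Let $\Theta'\subset U$ be compact and convex, let
$K\subset\operatorname{int}\Theta'$ be compact, and let $\rho>0$, $k\ge2$ and
$\kappa=1-1/k$. There are $n_0$ and $C$ with the following property.

Let $n\ge n_0$, $\bz\in\cZ^n$, and $V\in\cD_{\Theta'}(\bz)$ with
$V\succeq n\rho I_d$. Define $\hat\theta$ by \eqref{eq:estimator} with
$\Theta'$ in place of $\Theta$, and let $m(\theta)=\sE_\theta\hat\theta$. Then
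for all $\theta\in K$ and $\lambda\in\sR^d$,
\begin{gather}
 |m(\theta)-\theta|+\|Dm(\theta)-I_d\|+\|D^2m(\theta)\|\le Cn^{-1/2},
 \label{eq:mean}\\
 \ln\sE_\theta\exp\big(\lambda^\top(\hat\theta-m(\theta))\big)
 \le\kappa^{-3}\|\lambda\|_{V^{-1}}^2 .\label{eq:mgf}
\end{gather}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Integrate the inequality $\Psi_\bz(w)\ge\frac14\Var_{H(\bz)}(w)$ of Theorem
\ref{thm:necessary} against $q^{\otimes n}$. This gives
$\cC_n(q)\subset\cD(q)$. Part (1) and the first claim of part (2) now follow
from Proposition \ref{prop:D}(3).

Let $H$ and $\alpha$ be as in part (2). Choose $k$ with $\kappa^7\ge\alpha$,
and put $V=\kappa nH$. Take $\Theta'$ from Lemma \ref{lem:design}, applied
with $\kappa$ in place of $\alpha$. Let
$E_n=\{\bz:V\in\cD_{\Theta'}(\bz)\}$. This set is measurable, since by
continuity it suffices to test countably many $w$. Moreover
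$q^{\otimes n}(E_n)\to1$. Off $E_n$ we set $\ell=0$.

Fix a smooth function $\chi$ that equals $1$ near $\Theta$ and has compact
support $K\subset\operatorname{int}\Theta'$. For $\bz\in E_n$, take
$\hat\theta$ and $m$ from Lemma \ref{lem:statistic}, and define on $\sR^d$
\[
 \tilde m(\theta)\coloneqq\theta+\chi(\theta)\big(m(\theta)-\theta\big),
 \qquad
 \ell(\theta,\bz,\by)\coloneqq\frac{\kappa^5}2
 \big\|\tilde m(\theta)-\hat\theta(\bz,\by)\big\|_V^2 .
\]
This loss is measurable, and
\[
 \kappa^{-5}\nabla^2\ell=D\tilde m^\top V\,D\tilde m
 +\sum_{i=1}^d\big(V(\tilde m-\hat\theta)\big)_i\,\nabla^2\tilde m_i .
\]
The sum vanishes outside $K$, and $\tilde m-\hat\theta$ is bounded on $K$. By
\eqref{eq:mean}, the first term is $V+O(\sqrt n)$ and the sum is $O(\sqrt n)$,
uniformly in $\theta$, $\bz$ and $\by$. The eigenvalues of $V$ are of order
$n$. Hence for large $n$,
\[
 \nabla^2\ell\succeq\kappa^6V,\qquad
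 D\tilde m^\top V\,D\tilde m\preceq\kappa^{-1}V .
\]
For $\theta\in\Theta$ we have $\nabla\ell=\kappa^5Dm^\top V(m-\hat\theta)$. By
\eqref{eq:mgf},
\[
 \ln\sE_\theta e^{\lambda^\top\nabla\ell}
 \le\kappa^{-3}\kappa^{10}\,\lambda^\top Dm^\top V\,Dm\,\lambda
 \le\kappa^6\lambda^\top V\lambda .
\]
So $\ell$ is compatible with information matrix
$\kappa^6V1_{E_n}=\kappa^7nH1_{E_n}$. Multiplying a compatible loss and its
information matrix by the same $s\in(0,1]$ preserves \eqref{eq:curv} and
\eqref{eq:tail}, because $s^2\le s$. Taking $s=\alpha/\kappa^7$ gives the
required loss.

Letting $\alpha\uparrow1$, the distance from any positive definite
$H\in\cD(q)$ to $\cC_n(q)$ tends to zero. Such matrices are dense in $\cD(q)$
by convexity. Since $\cD(q)$ is compact, the Hausdorff convergence follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}\label{sec:pf_optimal}

Suppose $H\in\cD(q)$. Let $\alpha_n$ be the largest $\alpha\in[0,1]$ with
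$\alpha nH\in\cD(z_1,\dots,z_n)$. By Lemma \ref{lem:design} and the
Borel--Cantelli lemma, $\alpha_n\to1$ almost surely. Apply Theorem
\ref{thm:adaptive} to the fixed design, with $V=\alpha_nnH$ and
$k=1+\lceil\sqrt n\rceil$. Then $A_n=o(n)$, $\kappa\to1$, and
\[
 \sP_\theta\big(\|\hat\theta_n-\theta\|_H>u\big)
 \le\exp\big(A_n-\kappa\alpha_nnu^2/4\big).
\]
This gives \eqref{eq:ld}.

Conversely, fix $w=\sum_jw_j\delta_{\theta_j}$. Choose a sequence $(z_i)$ for
which estimators satisfying \eqref{eq:ld} exist and
$\frac1n\sum_{i\le n}\Psi_{z_i}(w)\to\Psi_q(w)$. The variables
$X_j=\frac14\|\hat\theta_n-\theta_j\|_H^2$ are bounded uniformly in $n$.
Splitting their range into finitely many short intervals and using
\eqref{eq:ld} shows that $\sE_{\theta_j}e^{nX_j}=e^{o(n)}$. Also
$\sum_jw_jX_j\ge\frac14\Var_H(w)$. H\"older's inequality, used as in Section
\ref{sec:pf_necessary}, gives
\[
 \exp\Big(\frac n4\Var_H(w)-\sum_{i\le n}\Psi_{z_i}(w)\Big)
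 \le\prod_j\big(\sE_{\theta_j}e^{nX_j}\big)^{w_j}=e^{o(n)} .
\]
Hence $\Psi_q(w)\ge\frac14\Var_H(w)$. \qed

\subsection{Proof of Theorem \ref{thm:regret}}\label{sec:pf_regret}

The following lemma is a projected version of the error propagation estimate
in \cite{STZ}. It is proved in Section \ref{sec:pf_step}.

\begin{Lemma}\label{lem:step}
Assume (A.\ref{a:reward}) and $0<\eta\le1/(2L_a)$. For all $x$ and $t$,
\[
 \Delta(x,\phi_t(x))\le\Big(1-\frac{\eta\gamma_a}2\Big)\Delta(x,\phi_{t-1}(x))
 +\frac{3\eta}2L_\theta^2|\theta_t-\theta^\star|^2 .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Sum Lemma \ref{lem:step} over $t$ and integrate against $\mu$. Since
$0\le\Delta\le2C_r$ and $x_t$ is independent of $\phi_{t-1}$,
\begin{equation}\label{eq:split}
 \sE[\operatorname{Reg}(T)]\le2C_r\sum_{t\le T}\epsilon_t
 +\frac{4C_r}{\eta\gamma_a}
 +\frac{3L_\theta^2}{\gamma_a}\sum_{t\le T}\sE|\theta_t-\theta^\star|^2 .
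\end{equation}

Let $N_t$ be the number of batches used in round $t$, and let $\Lambda_t$ be
the sum of their losses. If $N_t\ge1$, strong convexity and the optimality of
$\theta_t$ give
$hN_t|\theta_t-\theta^\star|\le|\nabla\Lambda_t(\theta^\star)|$. Condition on
the exploration times and the exploration designs. The gradients of the
batches at $\theta^\star$ are then independent. By \eqref{eq:tail}, they are
centered with covariance at most $2hI_d$. So the conditional mean of
$|\theta_t-\theta^\star|^2$ is at most $2d/(hN_t)$.

Put $\bar N_t=2c\sqrt t\,q^{\otimes n}(E)/n$ and fix $\tau\in(0,1)$. Apply
Chernoff's bound to the number of exploration rounds, and then to the number
of their batches that lie in $E$. This shows that
$\sP(N_t<(1-\tau)\bar N_t)$ is exponentially small in $\sqrt t$. Since
$\Theta$ is bounded, $\tau$ is arbitrary and $h\bar N_t\ge\rho c\sqrt t$,
\[
 \sE|\theta_t-\theta^\star|^2\le(1+o(1))\frac{2d}{\rho c\sqrt t}.
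\]
Insert this in \eqref{eq:split} and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

\section{Proofs of technical results}

\subsection{Proof of Proposition \ref{prop:D}}\label{sec:pf_D}

By H\"older's inequality, $\Psi_q$ is nonnegative and concave in $w$.

(1) Fix a finite set of atoms and a mean. The weights with this mean form a
polytope defined by $d+1$ linear equations, so its vertices have at most $d+1$
nonzero entries. On this polytope $\Var_H$ is affine. The concave function
$\Psi_q-\frac14\Var_H$ therefore attains its minimum at a vertex.

(2) Write $w=\sum_{i,j}w_iw_j\,\frac12(\delta_{\theta_i}+\delta_{\theta_j})$.
By concavity and the hypothesis,
\[
 \Psi_q(w)\ge\frac1{16}\sum_{i,j}w_iw_j\|\theta_i-\theta_j\|_H^2
 =\frac18\Var_H(w).
\]

(3) For $w=\frac12(\delta_\theta+\delta_{\theta'})$ we have
$1-e^{-\Psi_z(w)}=\frac12\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\d\bar\nu$.
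Taylor's formula gives, uniformly on $\Theta$,
\begin{equation}\label{eq:taylor}
 \Psi_q(w)=\tfrac18\|\theta-\theta'\|_{J_q(\theta)}^2+O(|\theta-\theta'|^3).
\end{equation}
Here $\frac14\Var_H(w)=\frac1{16}\|\theta-\theta'\|_H^2$. So $H\in\cD(q)$
implies $H\preceq2J_q$ in the interior of $\Theta$, and on all of $\Theta$ by
continuity. Thus $\cD(q)$ is bounded. It is closed and convex because $\Var_H$
is linear in $H$.

If $\cD(q)$ contains a positive definite matrix, then $J_q$ is nonsingular and
$\Psi_q(w)>0$ for $\theta\ne\theta'$. This is (A.\ref{a:explore}). Conversely,
under (A.\ref{a:explore}) the ratio $\Psi_q(w)/|\theta-\theta'|^2$ has a
positive lower bound. Near the diagonal this follows from \eqref{eq:taylor},
and elsewhere from compactness. Part (2) then gives a positive definite
element of $\cD(q)$.

(4) Let $b_z(\theta)$ be the log-partition function and $b=\int b_z\,q(\d z)$.
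Then $\Psi_q(w)=\int b\,\d w-b(\bar\theta)$ and $\nabla^2b=J_q$. If
$H\preceq2J_q$ on $\Theta$, then $b-\frac14\|\cdot\|_H^2$ is convex there, and
Jensen's inequality gives $H\in\cD(q)$. The other inclusion is in part (3).
\qed

\subsection{Proof of Lemma \ref{lem:design}}\label{sec:pf_design}

Translate so that $0\in\operatorname{int}\Theta$, and work in a fixed compact
dilate of $\Theta$ inside $U$. Point masses satisfy the inequality in
\eqref{eq:D} trivially. For any other $w$, let $v=\Var(w)>0$ and
\[
 \Gamma_wf\coloneqq\frac1v\Big(\int f\,\d w-f(\bar\theta)\Big)
 =\frac1v\int\!\!\int_0^1(1-s)\,(\theta-\bar\theta)^\top
 \nabla^2f\big(\bar\theta+s(\theta-\bar\theta)\big)(\theta-\bar\theta)
 \,\d s\,w(\d\theta).
\]
Then $|\Gamma_wf|\le\frac12\sup\|\nabla^2f\|$. Put
$G_w(z,y)=\Gamma_wg(\cdot,z,y)$. Since
$e^{-\Psi_z(w)}=\int e^{-vG_w}\,\pi_{\bar\theta}(\d y|z)$,
\begin{equation}\label{eq:R}
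 R_w(z)\coloneqq\frac{\Psi_z(w)}v
 =\int_0^1\frac{\int G_we^{-svG_w}\,\pi_{\bar\theta}(\d y|z)}
 {\int e^{-svG_w}\,\pi_{\bar\theta}(\d y|z)}\,\d s .
\end{equation}
Thus $|R_w|\le B/2$. The law $\pi_\theta$ is Lipschitz in $\theta$ in total
variation, uniformly in $z$. So \eqref{eq:R} also shows that $R_w$ is a
Lipschitz function of $(\bar\theta,v,G_w)$, where $R_w$ and $G_w$ carry the
uniform norms.

By the Arzel\`a--Ascoli theorem, the functions $\nabla^2g(\cdot,z,y)$ form a
totally bounded set. Given $\varepsilon>0$, choose $f_1,\dots,f_N$ among the
$g(\cdot,z,y)$ whose Hessians form an $\varepsilon$-net of this set. Then
\[
 \sup|G_w-G_{w'}|\le\varepsilon+\max_{j\le N}|\Gamma_wf_j-\Gamma_{w'}f_j| .
\]
The vectors $(\Gamma_wf_j)_{j\le N}$ are bounded. Hence $\{G_w\}$ is totally
bounded in the uniform norm, and so is $\{R_w\}$.

Let $\beta$ be $(1-\alpha)/8$ times the least eigenvalue of $H$. Apply
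Hoeffding's inequality on a finite net of $\{R_w\}$. With probability at least
$1-Ce^{-cn}$, for all $w$ on $\Theta$,
\begin{equation}\label{eq:ulln}
 \frac1n\sum_{i\le n}R_w(z_i)\ge\int R_w\,\d q-\beta
 \ge\frac{\Var_H(w)}{4\Var(w)}-\beta .
\end{equation}

Let $\Theta'=(1+\tau)\Theta$. Every measure on $\Theta'$ is the dilation of a
measure $w$ on $\Theta$. Dilation leaves $\Var_H/\Var$ unchanged. It changes
$\bar\theta$ and $v$ by $O(\tau)$, and by the integral formula for $\Gamma_w$
it changes $G_w$ by $O(\tau)$. For a small fixed $\tau>0$, it therefore changes
$R_w$ by at most $\beta$. So the outer inequality in \eqref{eq:ulln} holds on
$\Theta'$ with $2\beta$ in place of $\beta$. By the choice of $\beta$, this
gives $\Psi_\bz(w)\ge\frac14\alpha n\Var_H(w)$ for all $w$ on $\Theta'$. \qed

\subsection{Proof of Lemma \ref{lem:statistic}}\label{sec:pf_statistic}

Fix $\theta_0\in K$. Constants, including those in $O(\cdot)$, depend only on
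$d,B,\rho,k,K$ and $\Theta'$. Put $\bar V=V/n$, and define
\[
 f_\theta(\cdot)\coloneqq\frac1n\sE_\theta L_n(\cdot),\qquad
 f_0\coloneqq f_{\theta_0},\qquad J\coloneqq\nabla^2f_0(\theta_0).
\]
The function $f_\theta$ is minimized at $\theta$, since Kullback--Leibler
divergences are nonnegative. Apply $V\in\cD_{\Theta'}(\bz)$ to
$w=(1-s)\delta_{\theta_0}+s\delta_\theta$, divide by $s$ and let
$s\downarrow0$. This gives
\begin{equation}\label{eq:growth}
 f_0(\theta)-f_0(\theta_0)\ge\tfrac14\|\theta-\theta_0\|_{\bar V}^2
 \qquad\text{for }\theta\in\Theta'.
\end{equation}
In particular $\rho I_d\preceq\bar V\preceq2J\preceq2BI_d$.

\emph{Step 1: functions close to $f_0$.} Let $f$ be a $C^4$ function whose
derivatives of orders $1$ to $4$ are bounded by $B$. Put
$Z(f)=(Z_1,Z_2,Z_3)$ with $Z_j=D^j(f-f_0)(\theta_0)$. Call $f$ \emph{close} if
\[
 |Z(f)|\le\zeta\qquad\text{and}\qquad\sup_{\Theta'}\|\nabla^2(f-f_0)\|\le\zeta,
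\]
where $\zeta\le\min(1,\rho/4)$ is a small constant. Let $f$ be close and let
$u$ minimize $f$ on $\Theta'$. By \eqref{eq:growth},
\begin{equation}\label{eq:growth2}
 f(\theta)-f(\theta_0)\ge\tfrac14\|\theta-\theta_0\|_{\bar V}^2
 -|Z_1||\theta-\theta_0|-\tfrac\zeta2|\theta-\theta_0|^2 .
\end{equation}
Hence $|u-\theta_0|\le8|Z_1|/\rho$. For small $\zeta$, the point $u$ is
interior and $\nabla f(u)=0$.

We claim that for all $\theta\in\Theta'$,
\[
 f(\theta)-f(u)\ge\tfrac14\|\theta-u\|_{\bar V}^2-C\zeta^{1/3}|\theta-u|^2 .
\]
If $|\theta-u|\le\zeta^{1/3}$, then $\nabla^2f=J+O(\zeta^{1/3})$ between $u$
and $\theta$, and the claim follows from $J\succeq\bar V/2$. Otherwise
$\zeta\le\zeta^{1/3}|\theta-u|^2$, and the claim follows because
\eqref{eq:growth2} gives
\[
 f(\theta)-f(u)\ge f(\theta)-f(\theta_0)
 \ge\tfrac14\|\theta-u\|_{\bar V}^2-C\zeta .
\]

Now fix $\zeta$ so small that
$f(\theta)-f(u)\ge\frac\kappa4\|\theta-u\|_{\bar V}^2$ on $\Theta'$. The
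function
$\Phi(u')=\max_{\theta\in\Theta'}\{\frac\kappa4\|\theta-u'\|_{\bar
V}^2-f(\theta)\}$ then satisfies $\Phi(u)=-f(u)$ and
$\Phi(u')\ge\frac\kappa4\|u-u'\|_{\bar V}^2-f(u)$. So $u$ is the unique
minimizer of $\Phi$. In particular, if $L_n/n$ is close, then $\hat\theta$ is
its minimizer.

Finally, expand $\nabla f(u)=0$ about $\theta_0$. With $\xi=u-\theta_0$ and
$Q=D^3f_0(\theta_0)$,
\[
 0=Z_1+(J+Z_2)\xi+\tfrac12(Q+Z_3)[\xi,\xi]+O(|\xi|^3).
\]
Since $\xi=O(|Z|)$, this gives $\xi=-J^{-1}Z_1+O(|Z|^2)$. Substituting back,
\begin{equation}\label{eq:expansion}
 u=\theta_0+P(Z)+O(|Z|^3),
\end{equation}
where $P$ is the quadratic polynomial
\[
 P(Z)\coloneqq-J^{-1}Z_1+J^{-1}Z_2J^{-1}Z_1
 -\tfrac12J^{-1}Q[J^{-1}Z_1,J^{-1}Z_1].
\]
Its coefficients are bounded by a constant.

\emph{Step 2: proof of \eqref{eq:mean}.} From now on $Z=Z(L_n/n)$. It is an
average of $n$ independent bounded vectors, each centered under
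$\sP_{\theta_0}$. Let $\cG$ be the event that $L_n/n$ is close. The Hessians
involved are uniformly Lipschitz, so Hoeffding's inequality and a finite net
of $\Theta'$ give
\begin{equation}\label{eq:concentration}
 \sE_{\theta_0}e^{cn|Z|^2}\le C,\qquad\sP_{\theta_0}(\cG^c)\le Ce^{-cn}.
\end{equation}
Put $R=\hat\theta-\theta_0-P(Z)$. By Step 1, $|R|\le C|Z|^3+C1_{\cG^c}$, and
so $\sE_{\theta_0}|R|^2\le Cn^{-3}$. Keeping the statistics $Z$ and $R$ fixed,
write
\[
 m(\theta)-\theta=\big[\theta_0+P(\sE_\theta Z)-\theta\big]
 +\big[\sE_\theta P(Z)-P(\sE_\theta Z)\big]+\sE_\theta R .
\]
The three terms are $C^2$ in $\theta$. We bound their derivatives of orders
$0$, $1$ and $2$ at $\theta_0$.

For $\theta$ near $\theta_0$, the function $f_\theta$ is close, its minimizer
is $\theta$, and $Z(f_\theta)=\sE_\theta Z=O(|\theta-\theta_0|)$. By
\eqref{eq:expansion}, the first term is $O(|\theta-\theta_0|^3)$. Its
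derivatives up to order $2$ thus vanish at $\theta_0$.

Since $P$ is quadratic, the second term is a linear function of the covariance
matrix of $Z$. That matrix is $n^{-2}$ times a sum of $n$ covariance matrices
of bounded functions of one response. Each of these has bounded derivatives up
to order $2$. So the second term contributes $O(n^{-1})$.

The first and second derivatives of the third term at $\theta_0$ are
\[
 -\sE_{\theta_0}[R\,\partial_iL_n]\qquad\text{and}\qquad
 \sE_{\theta_0}\big[R\,(\partial_iL_n\,\partial_jL_n-\partial_{ij}L_n)\big].
\]
Here $\partial_iL_n(\theta_0)$ is a sum of $n$ independent bounded centered
variables, so its $L^4$ norm is $O(\sqrt n)$. Also
$|\partial_{ij}L_n|\le Bn$. By the Cauchy--Schwarz inequality, the third term
contributes $O(n^{-1/2})$. This proves \eqref{eq:mean} at $\theta_0$.

\emph{Step 3: proof of \eqref{eq:mgf} for $|\lambda|\le n^{2/3}$.} Expectations
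are now taken under $\theta_0$. We will use that
\begin{equation}\label{eq:lambda}
 \|\lambda\|_{V^{-1}}^2\ge|\lambda|^2/(2Bn).
\end{equation}
Let $X=-J^{-1}Z_1$ and $Y=\hat\theta-\theta_0-X$, so that
$\hat\theta-m(\theta_0)=X+(Y-\sE Y)$.

The vector $X$ is a sum of $n$ independent centered terms bounded by $C/n$. By
the information identity $\sE\,\nabla g\nabla g^\top=\sE\,\nabla^2g$, its
covariance is $(nJ)^{-1}\preceq2V^{-1}$. Apply the inequality
$e^x\le1+x+\frac12x^2e^{|x|}$ to each term. For all $\lambda'\in\sR^d$,
\[
 \ln\sE e^{\lambda'^\top X}\le e^{C|\lambda'|/n}\|\lambda'\|_{V^{-1}}^2 .
\]
By Step 1, $|Y|\le C|Z|^2$ on $\cG$, and $|Y|\le C$ always. So
\eqref{eq:concentration} gives $\sE e^{c'n|Y|}\le C$ for some $c'>0$. The same
elementary inequality yields
\[
 \ln\sE e^{\lambda'^\top(Y-\sE Y)}\le C|\lambda'|^2/n^2
 \qquad\text{for }|\lambda'|\le c'n/2 .
\]
By H\"older's inequality with the conjugate exponents $1/\kappa$ and $k$, for
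$|\lambda|\le n^{2/3}$ and large $n$,
\[
 \ln\sE e^{\lambda^\top(\hat\theta-m(\theta_0))}
 \le\kappa^{-1}e^{Cn^{-1/3}}\|\lambda\|_{V^{-1}}^2+C|\lambda|^2/n^2 .
\]
By \eqref{eq:lambda}, this is at most $\kappa^{-3}\|\lambda\|_{V^{-1}}^2$ for
large $n$.

\emph{Step 4: proof of \eqref{eq:mgf} for $|\lambda|>n^{2/3}$.} Let
$\Xi=\frac\kappa4\|\hat\theta-\theta_0\|_V^2$. Theorem \ref{thm:adaptive},
applied on $\Theta'$, gives $\sP(\Xi>A_n+s)\le e^{-s}$ for $s>0$, where
$A_n=O(\ln n)$. Hence $\sE e^{\kappa\Xi}\le ke^{A_n}$. Moreover
\[
 \lambda^\top(\hat\theta-\theta_0)\le\kappa\Xi+\kappa^{-2}\|\lambda\|_{V^{-1}}^2 .
\]
Together with \eqref{eq:mean}, this gives
\[
 \ln\sE e^{\lambda^\top(\hat\theta-m(\theta_0))}
 \le\kappa^{-2}\|\lambda\|_{V^{-1}}^2+C\ln n+C|\lambda|n^{-1/2}.
\]
By \eqref{eq:lambda}, the last two terms are $o(1)\|\lambda\|_{V^{-1}}^2$,
uniformly for $|\lambda|>n^{2/3}$. This proves \eqref{eq:mgf}. \qed

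\subsection{Proof of Lemma \ref{lem:step}}\label{sec:pf_step}

Fix $x$. Write $f=\bar r_{\theta^\star}(x,\cdot)$, $a=\phi_{t-1}(x)$,
$a^+=\phi_t(x)$, $v=\nabla_a\bar r_{\theta_t}(x,a)$ and $e=v-\nabla f(a)$. The
point $a^+$ maximizes $\langle v,b-a\rangle-\frac1{2\eta}|b-a|^2$ over
$b\in\cA$. We use smoothness with $L_a\le1/(2\eta)$, this maximality, and
Young's inequality twice. For every $b\in\cA$,
\begin{align*}
 f(a^+)-f(a)
 &\ge\langle v,a^+-a\rangle-\tfrac1{2\eta}|a^+-a|^2-\eta|e|^2\\
 &\ge\langle v,b-a\rangle-\tfrac1{2\eta}|b-a|^2-\eta|e|^2\\
 &\ge\langle\nabla f(a),b-a\rangle-\tfrac1\eta|b-a|^2-\tfrac{3\eta}2|e|^2 .
\end{align*}
Take $b=a+\frac{\eta L_a}2(a'-a)$ and optimize over $a'\in\cA$. By
\eqref{eq:pl},
\[
 f(a^+)-f(a)\ge\tfrac{\eta\gamma_a}2\Delta(x,a)-\tfrac{3\eta}2|e|^2 .
\]
Finally, $|e|\le L_\theta|\theta_t-\theta^\star|$. \qed

\subsection{Proofs of the examples}\label{sec:pf_examples}

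\begin{proof}[Identifiability of the model \eqref{eq:mixture}]
With $t=e^a$ and $u_j=e^{\theta_j}$, the rejection probability is
$\frac t2\sum_{j}(u_j+t)^{-1}$. The difference of two such sums is a rational
function of $t$ whose numerator has degree at most $2$. The same holds for a
directional derivative $\sum_jc_j(u_j+t)^{-2}$. If either vanishes at three
prices, it vanishes identically. Comparing poles and using $u_1<u_2$ gives
(A.\ref{a:explore}).
\end{proof}

\begin{proof}[Proof of Example \ref{ex:logit}]
For $t\le s$ we have $W_t(s)=(1+e^{-s})(1+e^t+s-t)$, and
$W_{-t}(-s)=W_t(s)$. Hence
\[
 e^{|s|}\le W(s)\le Ce^{|s|}(1+b-|s|)
\]
with an absolute constant $C$. Also $\sigma^2(S(s))=\tanh(s/2)/(2s)$ is of
order $1/(1+|s|)$. So $\max_\cI\sigma^2(S)W^2$ is of order $e^{2b}/b$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:blank}]
Let $\Psi^0$ correspond to one Bernoulli variable per coordinate. By
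Proposition \ref{prop:D}(4), $\Psi^0\ge c\Var$ for some $c>0$. The full model
has $\Psi=-\ln(\frac12+\frac12e^{-N\Psi^0})$. Hence
\[
 \gamma_N(\Var(w))\le\Psi(w)\le\ln2,\qquad
 \gamma_N(v)\coloneqq-\ln\big(\tfrac12+\tfrac12e^{-Ncv}\big).
\]
If $w$ has at most $j$ atoms, then
\[
 \Var(w)\le\tfrac12\Big(1-\sum_iw_i^2\Big)\le v_j\coloneqq\frac{j-1}{2j},
\]
with equality for the uniform measure on $j$ vertices. The function $\gamma_N$
is concave and vanishes at $0$, so $\gamma_N(v)/v$ is nonincreasing. Therefore
$4\gamma_N(v_j)/v_j\le h_j\le4\ln2/v_j$, and $\gamma_N(v_j)\to\ln2$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:batchsize}]
Let $q$ be uniform on the two prices and let $\Theta=[-1,1]$. The two
acceptance probabilities form a curve $\theta\mapsto p(\theta)\in(0,1)^2$.
Take equally spaced points $P_0,\dots,P_{n+1}$ on a horizontal segment in the
square. Choose a smooth injective curve with nonzero velocity that first
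touches the even points from above, at parameters $\theta_j<0$. It then turns
around the end of the segment and touches the odd points from below, at
parameters $\theta_j>0$. This model satisfies (A.\ref{a:model}) and
(A.\ref{a:explore}).

Fix a compatible loss and a design $\bz$ of size $n$. The probability of each
$\by$ is a polynomial in $p$ of degree at most $n$. Its difference of order
$n+1$ along the segment vanishes, so
\[
 \sum_{j=0}^{n+1}(-1)^j\binom{n+1}j\,\sE_{\theta_j}\ell'(0,\bz,\by)=0 .
\]
By \eqref{eq:tail}, $\sE_{\theta_j}\ell'(\theta_j,\bz,\by)=0$. Then
\eqref{eq:curv} gives
$(-1)^j\sE_{\theta_j}\ell'(0,\bz,\by)\ge H(\bz)|\theta_j|$ for every $j$.
Hence $H(\bz)=0$.
\end{proof}

\end{document}
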